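# Projection onto a Positive Semi-Definite Quadratic Constraint Reduces the Mean Square Error of Every Unbiased Gaussian Estimate

Claude

*Autonomous unpublished manuscript*

**This paper determines whether enforcing a quadratic equality constraint makes an estimate more accurate. The true state is assumed to satisfy the constraint, and the unconstrained estimate to be unbiased and Gaussian with positive definite covariance. When the constraint matrix is positive semi-definite, it is proven that projection onto the constraint set strictly reduces the mean square error, measured in the norm used for the projection. The result holds in every dimension, for every weight matrix and every such covariance, with no small-noise assumption. Conversely, for every indefinite constraint matrix there is a covariance for which projection increases the error. The result also fails for general convex surfaces in high dimension. Applications to constrained least squares and to a single constrained Kalman correction are presented.**

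## I. Introduction

Sun vectors and attitude quaternions have unit length, and a point on the Earth's reference surface lies on an ellipsoid. Estimates of such quantities are routinely projected onto the corresponding quadratic constraint set [1–3]. Since that set is not convex, projection can double the length of an individual error. It is therefore not evident that it helps on average.

For linear constraints, projection reduces the error covariance [4]. For convex constraints, it never moves an estimate away from the true state, in the norm of the projection. A detailed risk theory is available in that case [5], including recent work on nested constraints [6] and on the choice of norm [7]. Less is known for nonlinear equality constraints. Filters that enforce them are given in [2, 3, 8], and lower bounds on the error in [9, 10]. Hansen and Sokol [11] give an exact risk identity for projection onto any closed set under isotropic noise. It shows that non-convexity can add to the risk, but it does not compare the result with the unconstrained risk. The closest work is that of de Ruiter [1], who reduces both quadratically constrained least squares and the constrained Kalman correction to a weighted projection. The covariance analysis in [1] is of first order in the noise.

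The objective of this paper is to settle the comparison at every noise level. It turns out that positive semi-definiteness, the standing assumption of [1], is exactly the condition under which projection improves every unbiased Gaussian estimate. As in the localization method of [12], the problem is reduced to integrals along lines, although only ordinary conditioning is needed here. The direction of the lines is chosen by a variational problem. On each line, Ptolemy's inequality bounds the loss inside the constraint surface in terms of the gain outside it. What remains is an inequality in a few scalars, which is reduced to a short list of one-variable evaluations.

Section II formulates the problem. Section III contains the main theorem and the counterexamples. Section IV gives applications, and Section V concludes. The proofs of the supporting results are collected in the Appendix.

## II. Problem Formulation

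Throughout, $\|\cdot\|$ is the Euclidean norm, $\|\mathbf x\|_{\mathbf A}^2=\mathbf x^T\mathbf A\mathbf x$, and $t_+=\max(t,0)$. The standard normal density and distribution function are $\varphi$ and $\Phi$.

Let $\mathbf D=\mathbf D^T\ge\mathbf 0$ and $\ell>0$, and let $\mathbf x_{true}\in\mathbb R^n$ satisfy $\mathbf x_{true}^T\mathbf D\mathbf x_{true}=\ell$. The unconstrained estimate is assumed to satisfy

$$\mathbf x_{unc}\sim\mathcal N(\mathbf x_{true},\mathbf P),\qquad \mathbf P>\mathbf 0. \tag{1}$$

For a fixed symmetric weight $\overline{\mathbf W}>\mathbf 0$, the constrained estimate $\hat{\mathbf x}$ is the global solution of the following problem, which is unique with probability one [11].

**Problem 1**

Minimize $\|\mathbf x_{unc}-\mathbf x\|^2_{\overline{\mathbf W}}$ subject to $\mathbf x^T\mathbf D\mathbf x=\ell$.

No relation between $\overline{\mathbf W}$ and $\mathbf P$ is assumed. The question is whether $E\|\hat{\mathbf x}-\mathbf x_{true}\|^2_{\overline{\mathbf W}}$ is smaller than the unconstrained value, $\operatorname{trace}[\overline{\mathbf W}\mathbf P]$.

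Define the normalized errors

$$\mathbf z=\overline{\mathbf W}^{1/2}(\mathbf x_{unc}-\mathbf x_{true}),\qquad \mathbf p=\overline{\mathbf W}^{1/2}(\hat{\mathbf x}-\mathbf x_{true}),$$

and let $\boldsymbol\Sigma$ be the covariance of $\mathbf z$. Then $\mathbf p$ is the point nearest to $\mathbf z$ on the surface $\mathcal S=\{f=0\}$, where

$$f(\mathbf q)=\mathbf q^T\mathbf A\mathbf q-2\mathbf b^T\mathbf q,\quad \mathbf A=\overline{\mathbf W}^{-1/2}\mathbf D\overline{\mathbf W}^{-1/2},\quad \mathbf b=-\overline{\mathbf W}^{-1/2}\mathbf D\mathbf x_{true}.$$

The surface contains the origin, $\nabla f$ does not vanish on it, and $\mathbf b$ is a non-zero vector in the range of $\mathbf A$. The question becomes:

**Problem 2**

Determine the sign of $E[G]$, where $G=\|\mathbf z\|^2-\|\mathbf p\|^2$.

The expectation is finite, since $\|\mathbf p\|\le2\|\mathbf z\|$. The answer cannot follow from symmetry and second moments alone. For example, take the constraint $x^2=1$ with $x_{true}=1$, and errors $\pm1.1$ of equal probability. Projection raises the mean square error from $1.21$ to $2$.

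## III. Main Results

Let $s$ be the signed distance to $\mathcal S$, taken negative inside the convex set $\{f\le0\}$. It is convex, being the supremum of the signed distances to the tangent planes. Let $\mathbf n$ be the outward unit normal at $\mathbf p$, and set $l(\mathbf q)=\mathbf n^T(\mathbf q-\mathbf p)$. Then $l\le s$, with equality at $\mathbf z=\mathbf p+s(\mathbf z)\mathbf n$. Consequently,

$$G=s^2+2sh,\qquad h=-l(\mathbf 0)\ge0. \tag{2}$$

The tangent plane at the origin gives $s(\mathbf z)\ge-\mathbf b^T\mathbf z/\|\mathbf b\|$. Hence

$$G\ge0\ \text{ if } f(\mathbf z)\ge0,\qquad G\ge\frac{(\mathbf b^T\mathbf z)^2}{\|\mathbf b\|^2}\ \text{ if }\mathbf b^T\mathbf z\le0. \tag{3}$$

The variance of the error component normal to the surface at the true state is

$$\sigma^2=\frac{E[(\mathbf b^T\mathbf z)^2]}{\|\mathbf b\|^2}=\frac{\mathbf x_{true}^T\mathbf D\mathbf P\mathbf D\mathbf x_{true}}{\mathbf x_{true}^T\mathbf D\overline{\mathbf W}^{-1}\mathbf D\mathbf x_{true}}>0. \tag{4}$$

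The distribution of $\mathbf z$ is now decomposed along parallel lines. Choose

$$\mathbf w\in\operatorname{argmax}\left\{\tfrac14\mathbf w^T\mathbf A\mathbf w+\mathbf b^T\mathbf w\ :\ \mathbf w^T\boldsymbol\Sigma^{-1}\mathbf w=1\right\}. \tag{5}$$

Write $\mathbf z=\mathbf z_c+v\mathbf w$, where $v=\mathbf w^T\boldsymbol\Sigma^{-1}\mathbf z$ is standard normal and independent of $\mathbf z_c$. The purpose of (5) is to tie the position of the mean on each line to the way in which that line cuts the surface.

**Proposition 1**

One has $\mathbf b^T\mathbf w>0$, so $f$ may be rescaled to make $\mathbf b^T\mathbf w=1$. Suppose that the line $\mathbf z_c+v\mathbf w$ meets $\{f<0\}$, entering at $v=e$ at the point $\mathbf z_1$. Define $\omega>0$, $\lambda\ge0$ and $a\ge0$ by

$$f(\mathbf z_1+\tau\mathbf w)=-\frac2\omega\,\tau(1-\lambda\tau),\qquad a=\omega\,\mathbf b^T\mathbf z_1.$$

Then

$$(1-2e)\omega+2a=1+2e\lambda,\qquad(\omega-1)^2\le4a\lambda. \tag{6}$$

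These relations imply $e>-1/4$.

**Proof** See Appendix A 1.

With $\tau=v-e$, the line is inside the surface for $0<\tau<L$, where $L=1/\lambda\in(0,\infty]$. Set $c=\omega+\lambda a$ and $\rho=c/(\frac54+2e)$, and define

$$B(\tau)=\int_{-\infty}^\tau t^2\varphi(t+e)\,dt,\qquad J(\tau)=\int_0^\tau t\,\varphi(t+e)\,dt,$$

$$U=\int_0^\infty\frac{t\,\varphi(t-e)}{1+\rho t^3}\,dt,\qquad V=\left(\int_0^Lt^4\varphi(t+e)^2dt\right)^{1/2}.$$

**Proposition 2**

For each line in Proposition 1, there is a $\kappa>0$ such that

$$\int_{-\infty}^eG\varphi(v)\,dv\ge\kappa\,[B(0)+2aU], \tag{7}$$

$$\int_e^\infty G\varphi(v)\,dv\ge\kappa\inf_{0\le\tau<L}\left[B(\tau)-B(0)-c\tau^3\varphi(\tau+e)-2aJ(\tau)-2V\sqrt{ac}\right]. \tag{8}$$

**Proof** See Appendix A 2.

The dimension and all of the matrices have now been eliminated. The next result shows that (7) outweighs (8).

**Proposition 3**

Let $\omega>0$, $a\ge0$ and $\lambda\ge0$ satisfy (6). Then there is a $U_*\in[0,U]$ such that $B(0)+2aU_*\le2(1+e^2)$ and, for all $0\le\tau<L$,

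$$M\triangleq B(\tau)-c\tau^3\varphi(\tau+e)-2a[J(\tau)-U_*]-2V\sqrt{ac}\ \ge\ 0.004(1+e^2). \tag{9}$$

**Proof** See Appendix A 3.

The main result is now obtained.

**Theorem 1**

Let $\mathbf D\ge\mathbf 0$ have rank $r$, let $\mathbf x_{true}^T\mathbf D\mathbf x_{true}=\ell>0$, and let (1) hold. Then, for every $\overline{\mathbf W}>\mathbf 0$, the solution of Problem 1 satisfies

$$E\|\hat{\mathbf x}-\mathbf x_{true}\|^2_{\overline{\mathbf W}}\le\operatorname{trace}[\overline{\mathbf W}\mathbf P]-\gamma\sigma^2, \tag{10}$$

with $\sigma^2$ given by (4) and $\gamma=0.001$. For $r=1,2,3,4,5$, one may take $\gamma=0.29,\ 0.21,\ 0.14,\ 0.08,\ 0.02$, respectively.

**Proof** Consider a line that meets $\{f<0\}$, and let $\Gamma$ be the left side of (7). By Propositions 2 and 3, the left side of (8) is at least

$$\kappa\left[0.004(1+e^2)-B(0)-2aU_*\right]\ge-0.998\,\kappa\,[B(0)+2aU_*]\ge-0.998\,\Gamma.$$

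Thus $E[G\mid\mathbf z_c]\ge0.002\,\Gamma$. On the line, $\mathbf b^T\mathbf z=a/\omega+\tau$, so $\mathbf b^T\mathbf z<0$ implies $v<e$. By (3),

$$E[G\mid\mathbf z_c]\ge0.002\,E\left[(-\mathbf b^T\mathbf z)_+^2\mid\mathbf z_c\right]/\|\mathbf b\|^2.$$

On lines that miss $\{f<0\}$, the same inequality follows directly from (3). Averaging over $\mathbf z_c$ gives $E[G]\ge0.001\sigma^2$. The constants for $r\le5$ are obtained in Appendix A 4.

The constants are not claimed to be optimal, although the one for $r=1$ is nearly so. For $n=1$, $\overline W=P=1$ and $x_{true}=1.19$, the constrained mean square error is $4x_{true}^2\Phi(-x_{true})>0.662$. Hence $\gamma$ cannot exceed $0.338$.

### A. Necessity of the Hypotheses

The proof uses both the convexity of the region bounded by the surface and the fact that the surface is quadratic. Neither can be dropped.

**Theorem 2**

1. Let $\mathbf D=\mathbf D^T$ be indefinite. For every $\mathbf x_{true}$ with $\mathbf x_{true}^T\mathbf D\mathbf x_{true}=\ell>0$ and every $\overline{\mathbf W}>\mathbf 0$, there is a $\mathbf P>\mathbf 0$ such that, under (1), $E\|\hat{\mathbf x}-\mathbf x_{true}\|^2_{\overline{\mathbf W}}>\operatorname{trace}[\overline{\mathbf W}\mathbf P]$.
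2. Let $\mathbf z\sim\mathcal N(\mathbf 0,\mathbf I_n)$, and replace $\mathcal S$ by the boundary of the half-ball $\{\mathbf q:q_1\ge0,\ \|\mathbf q\|\le\sqrt n+4\}$. Then $E[G]/\sqrt n$ tends to a negative limit as $n\to\infty$.

**Proof** See Appendix A 5.

Therefore, a non-empty constraint $\mathbf x^T\mathbf D\mathbf x=\ell>0$ improves every estimate satisfying (1) if and only if $\mathbf D$ is positive semi-definite.

## IV. Aerospace Applications

### A. Constrained Least Squares

Let $\mathbf y\sim\mathcal N(\mathbf H\mathbf x_{true},\mathbf R)$, where $\mathbf R>\mathbf 0$ and $\mathbf H$ has full column rank. For $\mathbf W>\mathbf 0$, minimizing $\|\mathbf y-\mathbf H\mathbf x\|^2_{\mathbf W}$ under the constraint is Problem 1 with $\overline{\mathbf W}=\mathbf H^T\mathbf W\mathbf H$ [1]. The unconstrained solution satisfies (1), so Theorem 1 applies even when $\mathbf W$ is based on an incorrect noise model.

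When $\mathbf W=\mathbf R^{-1}$, one has $\overline{\mathbf W}=\mathbf P^{-1}$ and $\sigma^2=1$, so that

$$E\left[(\hat{\mathbf x}-\mathbf x_{true})^T\mathbf P^{-1}(\hat{\mathbf x}-\mathbf x_{true})\right]\le n-\gamma.$$

For a sun vector, the right side is $2.86$, for any such sensor geometry and noise level. The unconstrained value is $3$, and the first-order analysis gives $2$.

### B. Constrained Kalman Corrections

The correction in the constrained filters of [1, 2] is Problem 1 with $\overline{\mathbf W}=\mathbf I$. Suppose that, given the true state, the unconstrained posterior estimate satisfies (1). An example is a linear filter for invertible dynamics without process noise, with non-degenerate zero-mean Gaussian initial and measurement errors that are independent of each other and of the state.

Theorem 1 then shows that the corrected estimate has mean square error strictly below $\operatorname{trace}[\mathbf P]$. In contrast, the matrix carried by these filters is $\mathbf P$ plus a positive semi-definite term [1, Eq. (57)]. Under (1), its trace is therefore adjusted in the wrong direction. For a state consisting of a unit quaternion $\mathbf q$ and any number of unconstrained components, $r=4$. The reduction is then at least $0.08\,\mathbf q^T\mathbf P_{qq}\mathbf q$, where $\mathbf P_{qq}$ is the quaternion block of $\mathbf P$.

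Under (1), Theorem 1 also covers the weighted correction in [1, Sec. IV.B], provided that the weight does not depend on the data. These conclusions concern a single correction, or projection of the filter output at each step. Feeding the projected estimate back into the filter generally destroys (1), and that case is not covered.

## V. Conclusions

It has been proven that projecting an unbiased Gaussian estimate onto a positive semi-definite quadratic constraint satisfied by the true state strictly reduces its mean square error, in the norm of the projection. The reduction is at least a fixed fraction of the error variance normal to the surface, whatever the dimension, weight or noise level. For indefinite constraints, and for general convex surfaces, no such guarantee exists.

## APPENDIX A: MATHEMATICAL PROOFS

### 1. Proof of Proposition 1

Comparing $\mathbf w$ with $-\mathbf w$ in (5) gives $\mathbf b^T\mathbf w\ge0$. By stationarity, $2\mathbf b+\mathbf A\mathbf w$ is a multiple of $\boldsymbol\Sigma^{-1}\mathbf w$. If $\mathbf b^T\mathbf w=0$, then $-\mathbf w$ is also a maximizer, so $2\mathbf b-\mathbf A\mathbf w$ is such a multiple too. Then $\mathbf b$ is a non-zero multiple of $\boldsymbol\Sigma^{-1}\mathbf w$, which contradicts $\mathbf b^T\mathbf w=0$.

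Now let $\mathbf b^T\mathbf w=1$. The entry point exists because $f>0$ wherever $\mathbf b^T\mathbf z<0$. Expanding $f$ about $\mathbf z_1$ gives

$$\mathbf w^T\mathbf A\mathbf z_1=1-\frac1\omega,\qquad\|\mathbf w\|^2_{\mathbf A}=\frac{2\lambda}\omega,\qquad\|\mathbf z_1\|_{\mathbf A}^2=\frac{2a}\omega. \tag{A1}$$

The Cauchy–Schwarz inequality gives the second relation in (6). Since $\mathbf w^T\boldsymbol\Sigma^{-1}\mathbf z_c=0$, stationarity gives $(2\mathbf b+\mathbf A\mathbf w)^T(\mathbf z_1-e\mathbf w)=0$. By (A1), this is the first relation.

The second relation implies

$$\theta(\omega-1)\le a+\theta^2\lambda\quad\text{for all real }\theta. \tag{A2}$$

With $\theta=-1/2$, one obtains $-2e(\omega+\lambda)=1-\omega-2a\le\lambda/2$. Hence $e>-1/4$.

### 2. Proof of Proposition 2

Write $s(\mathbf z_1+\tau\mathbf w)=-\tau k(\tau)$. By convexity, $k$ is non-increasing. It is bounded, positive for $\tau<L$, and locally Lipschitz for $\tau\ne0$. Set $K=k^2$ and $\kappa=K(0^+)$. For almost every $\tau$, the restriction of $l$ to the line is the tangent to $s$ at $\tau$. Define

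$$\alpha=-l(\mathbf z_1)=\tau^2|k'|,\qquad\beta=\lambda\alpha-\frac{ds}{d\tau}=k-\tau(1-\lambda\tau)|k'|. \tag{A3}$$

It is claimed that $\beta\ge0$ and

$$\left|\sqrt{a\beta}-\sqrt{c\alpha}\right|\le\sqrt h\le\sqrt{a\beta}+\sqrt{c\alpha}. \tag{A4}$$

Let $N=\|\mathbf A\mathbf p-\mathbf b\|$. Expanding $f$ about $\mathbf p$ shows that $\|\mathbf q-\mathbf p\|^2_{\mathbf A}=-2Nl(\mathbf q)$ for all $\mathbf q\in\mathcal S$. If $\lambda>0$, let $\mathbf z_2=\mathbf z_1+L\mathbf w$ be the exit point. Then

$$\|\mathbf p\|_{\mathbf A}^2=2Nh,\qquad\|\mathbf p-\mathbf z_1\|_{\mathbf A}^2=2N\alpha,\qquad\|\mathbf p-\mathbf z_2\|_{\mathbf A}^2=2NL\beta,$$

$$\|\mathbf z_2-\mathbf z_1\|_{\mathbf A}^2=2L/\omega,\qquad\|\mathbf z_2\|_{\mathbf A}^2=2Lc/\omega,\qquad\|\mathbf z_1\|_{\mathbf A}^2=2a/\omega.$$

Ptolemy's inequality states that, for four points of a Euclidean space, each product of opposite distances is at most the sum of the other two such products. Applying it to the images of $\mathbf 0,\mathbf p,\mathbf z_1,\mathbf z_2$ under $\mathbf A^{1/2}$ gives (A4). If $\lambda=0$, then $\mathbf A\mathbf w=\mathbf 0$, $c=\omega=1$ and $\beta=1/N$. In this case (A4) is the triangle inequality for $\mathbf 0,\mathbf p,\mathbf z_1$.

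*Before the entry point.* For $\tau<0$, (A3) gives $\beta\ge k$. For $0<\theta<1$, (A4) gives $h\ge\theta a\beta-\theta c\alpha/(1-\theta)$. Taking $\theta=1/(1+\rho|\tau|^3)$ in (2) yields

$$G\ge\tau^2K+\frac{2a|\tau|K}{1+\rho|\tau|^3}-\left(\tfrac54+2e\right)|K'|. \tag{A5}$$

Here $K\ge\kappa$, and Fubini's theorem gives

$$\int_{-\infty}^0\tau^2K\varphi(\tau+e)\,d\tau\ge\kappa B(0)+\int_{-\infty}^0B|K'|\,d\tau.$$

With $v=\tau+e$,

$$B(\tau)=(1+e^2)\Phi(v)+(2e-v)\varphi(v). \tag{A6}$$

The function $\Phi/\varphi-v$ has derivative $v\Phi/\varphi$, so its minimum is $\sqrt{\pi/2}>5/4$. Hence $B\ge(\frac54+2e)\varphi(v)$. The last term of (A5) is therefore absorbed upon integration, which proves (7).

*After the entry point.* For $\tau\ge L$, $G\ge0$. For $0<\tau<L$, one has $\beta\le k$, so (2) and (A4) give

$$G\ge(\tau^2-2a\tau)K-c\tau^3|K'|-4\sqrt{ac}\,\tau^2k^{3/2}|k'|^{1/2}. \tag{A7}$$

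Since $\int_0^Lk^3|k'|\,d\tau\le\kappa^2/4$, the Cauchy–Schwarz inequality shows that the last term contributes at least $-2\kappa V\sqrt{ac}$ to the integral. By Fubini's theorem, the other terms contribute

$$\int\left[B(\tau)-B(0)-2aJ(\tau)-c\tau^3\varphi(\tau+e)\right]d\mu(\tau).$$

Here $\mu$ has density $|K'|$ on $(0,L)$, together with an atom $K(\infty)$ at infinity if $L=\infty$. Its total mass is $\kappa$, which proves (8).

### 3. Proof of Proposition 3

Write $v=\tau+e$, $\varphi=\varphi(v)$ and $\Phi=\Phi(v)$. For any $\eta>0$, one has $M\ge B-T$, where

$$T=(\omega+\lambda a)(\tau^3\varphi+\eta V)+a\,(2J-2U_*+V/\eta). \tag{A8}$$

The number $U_*$ will depend only on $e$ and $L$. Then $T$ is linear in $(\omega,a)$, and it suffices to examine the vertices of a polygon containing the admissible pairs. Two standard facts are used.

- A marginal of a log-concave function is log-concave [13].
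- If $F(e)-Qe^2/2$ is concave on an interval of length $d$, with $Q\ge0$, then $F$ is at least its smaller endpoint value minus $Qd^2/8$. This is called the interpolation bound below.

#### a. Bounds on V

For $L=\infty$, $\log V$ is concave in $e$. At $e=0$, one has $V=0.32524\ldots$, and $\log V$ has slope $-8/(3\sqrt\pi)=-1.5045\ldots$. Also,

$$\lambda^2V^2\le\tfrac12\sup_{t>0}t^3\varphi(t+e)^2.$$

In this supremum, bound $(t+e)^2$ below by its tangent at $t+e=\sqrt{3/2}$. For $e=-\varepsilon<0$, these observations give

$$V\le0.3253\exp(1.505\varepsilon),\qquad\lambda V\le0.1807\exp(1.225\varepsilon). \tag{A9}$$

For $e\ge0$, they give $V\le0.3253\exp(-1.5e)$.

Using $\log t$ as the variable of integration shows that $\log V$ is jointly concave in $(\log L,e)$ for $e\ge0$. At $L=1.6$ and $e=0$, one has $V=0.2516\ldots$, and the two partial derivatives of $\log V$ are $1.018\ldots$ and $-1.185\ldots$. The tangent plane gives $\lambda V\le0.159\exp(-1.15e)$ for $L\le2.1$. For $L\ge2.1$, this follows from the preceding bound on $V$. Thus

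$$(1+2e\lambda)V\le0.3253\exp(-1.5e)+0.318\,e\exp(-1.15e).$$

The right side is convex and decreasing, and is below $0.1733$ at $e=1$. This proves the first of the bounds

$$(1+2e\lambda)V\le0.3253-0.152\min(e,1),\qquad(1+2e\lambda)\lambda V\le0.197\qquad(e\ge0). \tag{A10}$$

For the second, note that $(1+2e\lambda)^2t^3\le t(t+2e)^2\le\frac{32}{27}(t+e)^3$ for $0\le t\le L$. The square of the left side is therefore at most $\frac{16}{27}\sup_{t>0}t^3\varphi(t)^2<0.197^2$.

#### b. The case e ≥ 0: admissible set and choice of U*

Write $(\omega,a)=(1+2e\lambda)(\hat\omega,\hat a)$ and $u=2e/(1+2e)$. By (6), $(1-2e)\hat\omega+2\hat a=1$. Taking $\theta=2e$ in (A2) gives $2e\hat\omega\le\hat a+2e$, and hence $\hat\omega\le1+u$. Thus $(\hat\omega,\hat a)$ lies on the segment with endpoints

$$(0,\tfrac12)\quad\text{and}\quad(1+u,\ 2eu).$$

Let $m=\max(1,\lambda)$. Since $\hat\omega+\hat a\le1+2e$, one has $c\le m^2(1+2e)^2$ and $\rho\le m^2(0.8+2e)$. For $t\ge0$, one has $2t^2\le1.23(1+0.8t^3)$ and $1+1.23t\le1.021\exp(t)$. Therefore,

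$$1+\rho t^3\le(1+0.8m^3t^3)(1+1.23et)\le1.021(1+0.8m^3t^3)\exp(et),$$

and

$$U\ge\frac{\varphi(e)}{1.021}\int_0^\infty\frac{t\exp(-t^2/2)}{1+0.8m^3t^3}\,dt.$$

For $L\ge1$, the integral is $0.479$ to three decimals, and one may take $U_*=0.46\varphi(e)$. For $L<1$, rescaling $t$ gives

$$U-J(L)\ge\varphi(e)L^2\int_0^\infty\left[\frac1{1.021(1+0.8t^3)}-\mathbf 1_{t<1}\right]t\exp(-L^2t^2/2)\,dt.$$

This integral is positive at $L=1$. The bracket changes sign once, from negative to positive, so the integral is also positive for $L<1$. In that case take $U_*=J(L)$.

In both cases, $2(1+2e\lambda)U_*\le(1+2e)\varphi(e)<1$. Since $\hat a\le1+e^2$ and $B(0)\le1+e^2$, the first assertion of the proposition follows. Furthermore,

$$J(\tau)-U_*\le\Delta\triangleq\left(J(\tau)-0.46\varphi(e)\right)_+.$$

From $J/\varphi(e)=\int_0^\tau t\exp(-et-t^2/2)\,dt$, it follows that $\Delta=0$ if $\tau\le1$ or $e\ge0.7$. In parts c and d, $\eta=0.4$, and $\lambda\tau\le1$ is used repeatedly.

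#### c. The case e ≥ 0: first endpoint

At $(\hat\omega,\hat a)=(0,\frac12)$, equations (A8) and (A10) give

$$T\le\tfrac12v^2\varphi+(1+2e\lambda)\Delta+0.4461.$$

For $0<t\le\tau$, one has $t+e\ge vt/\tau$. Hence $J\le(\tau/v)^2(\varphi(0)-\varphi)$. Also $1+2e\lambda\le(v/\tau)^2$ and $0.46\varphi(0.7)>0.1436$, so

$$(1+2e\lambda)\Delta\le(\varphi(0)-\varphi-0.1436)_+.$$

By (A6), $B\ge\Phi-v\varphi+e^2/2$. On $v\ge0$, the function $\Phi-v\varphi-\frac12v^2\varphi$ has minimum $0.4627\ldots$, at $v=\sqrt3-1$. After subtraction of $\varphi(0)-\varphi$, the minimum is at $v=\sqrt5-1$ and exceeds $0.3069$. Therefore $B-T\ge0.004+e^2/2$.

#### d. The case e ≥ 0: second endpoint

At $(\hat\omega,\hat a)=(1+u,2eu)$, define $R=(v^2-e^2)\left(v+u(v-\frac12)\right)$. Then

$$c\tau^3\le\tau(\tau+2e)(\hat\omega\tau+\hat a)=R.$$

If $\Delta>0$, then $\lambda<1$, so $2a\le8e^2$. By (A8) and (A10),

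$$T\le R\varphi+8e^2\Delta+\left[0.4(1+u)+5eu\right]\left[0.3253-0.152\min(e,1)\right]+0.1576\,eu. \tag{A11}$$

For $e\le1$, the last two terms sum to at most

$$C(e)=-0.76e^2+2.0425e-0.7914+\frac{0.9216}{1+2e}\le0.14+e.$$

Taylor's theorem gives $B\ge B(0)\ge0.5+0.797e+0.5e^2$. Three regions are considered.

*Region $e\ge1$.* Here $\Delta=0$, $R\varphi\le2v^3\varphi\le0.926$, and $0.4(1+u)+5eu\le5e-1$. Hence

$$B-T\ge0.5e^2-0.228e-0.253\ge0.004(1+e^2).$$

*Region $e\le v\le1$.* Here $\Delta=0$ and $R\varphi\le0.242(1+e)$. Hence

$$B-T\ge0.118-0.445e+0.5e^2>0.018.$$

*Region $e\le1\le v$.* For a constant $\chi\ge8e^2$,

$$B-T\ge F_\chi(e,v)\triangleq B-R\varphi-\chi\Delta-C(e).$$

Fix $v$ and $\chi$. The functions $J=\int_e^v(t-e)\varphi(t)\,dt$ and $-\varphi(e)$ are convex on $0\le e\le1$, so $-\chi\Delta$ is concave there. The second derivatives in $e$ of $B$, $-R\varphi$ and $-C$ are at most

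$$2,\qquad\left(4.25v+\frac{8v^3}{(1+2e)^3}\right)\varphi,\qquad1.52-\frac{7.37}{(1+2e)^3},$$

respectively. Since $v\varphi\le0.242$ and $v^3\varphi\le0.463$, the interpolation bound applies with $Q=4.6$.

Now fix $e$ and $\chi$. Then $F_\chi$ is the smaller of two smooth functions of $v$, with derivatives $\varphi\Pi$ and $\varphi[\Pi-\chi(v-e)]$, where

$$\Pi=(1+u)v^4-\tfrac u2v^3+\left[1-(1+u)(3+e^2)\right]v^2+\left(u-2e+\tfrac12ue^2\right)v+(2+u)e^2.$$

Both quartics are negative at $v=1$. By Descartes' rule of signs, each has exactly one root in $v>1$. Evaluation at these two roots gives Table 1.

**Table 1 Minima of $F_\chi$ over $v\ge1$ (rounded down)**

| $e$ | 0 | 0.2 | 0.3 | 0.4 | 0.6 | 1 |
|---|---|---|---|---|---|---|
| $\chi$ | 0.32 | 0.72 | 1.28 | 2.88 | 8 | 8 |
| Approximate minimizer | 1.49 | 1.66 | 1.75 | 1.66 | 1.74 | 1.91 |
| Minimum | 0.14 | 0.047 | 0.027 | 0.033 | 0.111 | 0.66 |

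On the interval between two consecutive tabulated values of $e$, use the value of $\chi$ from the left column. It is at least $8e^2$ throughout that interval. Since $F_\chi$ is non-increasing in $\chi$, both tabulated minima are valid endpoint bounds. The interpolation bound subtracts $0.575d^2$, which leaves $B-T\ge0.01$ on all five intervals. This proves (9) for $e\ge0$.

#### e. The case e < 0

Let $e=-\varepsilon$, with $0<\varepsilon<1/4$. Taking $\theta=-1$ in (A2) gives $\omega+\lambda\ge1-a$. With (6), this yields

$$\omega+2(1-\varepsilon)a\le1-2\varepsilon.$$

Thus $(\omega,a)$ lies in the triangle with vertices $(0,0)$, $(1-2\varepsilon,0)$ and $(0,\bar a)$, where $\bar a=(1-2\varepsilon)/(2-2\varepsilon)$.

If $L\ge1$, then $c\le1-2\varepsilon$ and $\rho\le0.8$, so

$$U\ge\int_0^\infty\frac{t\,\varphi(t+1/4)}{1+0.8t^3}\,dt>0.149.$$

Take $U_*=0.149$ if $L\ge1$, and $U_*=0$ otherwise. The first assertion of the proposition is then immediate. Let $\eta=0.7$.

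At the first vertex, $B-T\ge B(0)\ge0.3$. At the second, (A9) gives

$$B-T\ge F_1-0.228,\qquad F_1=B-(1-2\varepsilon)\tau^3\varphi.$$

At the third vertex, consider the term $\bar a(0.7\lambda V+V/0.7-2U_*)$. By (A9), it is at most $\bar a(0.2933+1.083\varepsilon)$ if $L\ge1$. If $L<1$, then $V\le\lambda V$, and it is at most $0.3847\,\bar a(1+1.434\varepsilon)$. Both expressions are below $0.198$, as the discriminants of the resulting quadratics show. Hence

$$B-T\ge F_2-0.198,\qquad F_2=B-\bar a(\tau^2\varphi+2J).$$

If $v<0$, then $\tau<1/4$, and $F_1,F_2\ge0.3-0.025$, which suffices.

For fixed $v\ge0$, let primes denote derivatives in $\varepsilon\in[0,1/4]$. Since $\tau^2\varphi\le0.42$, one has $F_1''\le2+12\tau^2\varphi<9$. The function $Z=\tau^2\varphi+2J$ satisfies $0\le Z\le1.5$, $0\le Z'\le1.82$ and $Z''\ge0$. Also $|\bar a'|\le8/9$ and $|\bar a''|\le64/27$. Hence $F_2''<9$ as well.

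For fixed $\varepsilon$, differentiation in $\tau$ shows that $F_1$ and $F_2$ are minimized at the positive roots of

$$\tau(\tau-\varepsilon)=3-\frac1{1-2\varepsilon}\qquad\text{and}\qquad\tau+\bar a\tau(\tau-\varepsilon)=4\bar a,$$

respectively. This gives Table 2.

**Table 2 Minima over $\tau\ge0$ (rounded down)**

| $\varepsilon$ | 0 | 1/8 | 1/4 |
|---|---|---|---|
| $F_1$ | 0.298 | 0.278 | 0.29 |
| $F_2$ | 0.30 | 0.246 | 0.225 |

The interpolation bound subtracts $9/512<0.018$. Thus $F_1\ge0.26$ and $F_2\ge0.207$, so $B-T\ge0.009$ at every vertex. This proves (9) for $e<0$.

### 4. Constants in Theorem 1 for Low Rank

Since $\mathbf b$ lies in the range of $\mathbf A$, $G$ depends only on the component of $\mathbf z$ in that range. It may therefore be assumed that $n=r$. Write $\mathbf z=t\mathbf d$, where $t^2=\mathbf z^T\boldsymbol\Sigma^{-1}\mathbf z$. The radius $t$ is independent of $\mathbf d$, and has density $\pi_r(t)\propto t^{r-1}\exp(-t^2/2)$.

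By (3), the rays with $\mathbf b^T\mathbf d\le0$ contribute at least $\sigma^2/2$ to $E[G]$. On any other ray, write $s=-tk(t)$ and $K=k^2$, so that $K(0^+)\le(\mathbf b^T\mathbf d)^2/\|\mathbf b\|^2$. Up to the exit point, $h=t^2|k'|$ and $G=t^2K-t^3|K'|$. Beyond it, $G\ge0$.

Since $t^2\pi_r=r\pi_{r+2}$, for every $t_0>0$,

$$\int_0^{t_0}t^2\pi_r\,dt-t_0^3\pi_r(t_0)=\int_0^{t_0}(t^2-r-1)t^2\pi_r\,dt\ge-r\delta_r,$$

where $\delta_r=E(r+1-X)_+$ and $X$ is chi-square with $r+2$ degrees of freedom. Arguing as after (A7), the integral of $G\pi_r$ along the ray is at least $-r\delta_rK(0^+)$. Averaging over $\mathbf d$ gives

$$E[G]\ge\tfrac12(1-\delta_r)\sigma^2.$$

For $r=1,\ldots,5$, the values of $\delta_r$ are below $0.403$, $0.563$, $0.702$, $0.827$ and $0.942$, which give the stated constants.

### 5. Proof of Theorem 2

Let $d(\cdot)$ be the distance to any closed set containing the origin. Almost everywhere, $\nabla d^2=2(\mathbf z-\mathbf p)$, so $G=\mathbf z^T\nabla d^2-d^2$. Suppose that $\mathbf z$ is a non-degenerate linear image of $\boldsymbol\zeta\sim\mathcal N(\mathbf 0,\mathbf I_m)$. Gaussian integration by parts [14] gives

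$$E[G]=E\left[(\|\boldsymbol\zeta\|^2-m-1)\,d(\mathbf z)^2\right]. \tag{A12}$$

*Part 1.* Since $\mathbf A$ is indefinite, the vectors with $\mathbf w^T\mathbf A\mathbf w=0$ span $\mathbb R^n$. Choose one with $\mathbf b^T\mathbf w\ne0$. Then $\mathbf A\mathbf w\ne\mathbf 0$, because $\mathbf b$ is in the range of $\mathbf A$. One has

$$f(\tau\mathbf w+\mathbf q)=2\tau(\mathbf w^T\mathbf A\mathbf q-\mathbf b^T\mathbf w)+f(\mathbf q).$$

As $|\tau|\to\infty$, bounded zeros $\mathbf q$ approach the plane $\mathbf w^T\mathbf A\mathbf q=\mathbf b^T\mathbf w$. Conversely, the expression eventually changes sign on any fixed segment that crosses this plane. Hence

$$d(\tau\mathbf w)\to d_\infty=|\mathbf b^T\mathbf w|/\|\mathbf A\mathbf w\|>0.$$

Take $\boldsymbol\Sigma=\tau^2\mathbf w\mathbf w^T+\delta\mathbf I$. As $\delta\to0$, (A12) tends to $E[(v^2-2)\,d(\tau v\mathbf w)^2]$, with $v$ standard normal. By dominated convergence, this tends to $-d_\infty^2$ as $\tau\to\infty$. Thus $E[G]<0$ for large $\tau$ and sufficiently small $\delta>0$.

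*Part 2.* As $n\to\infty$, $(z_1,\|\mathbf z\|-\sqrt n)$ converges in distribution to $(v,\xi)$, with independent $v\sim\mathcal N(0,1)$ and $\xi\sim\mathcal N(0,\frac12)$. Jointly with this, $d(\mathbf z)$ converges to the distance $d_0$ from $(v,\xi)$ to the boundary of the quadrant $\{v\ge0,\ \xi\le4\}$. The bound $d(\mathbf z)\le|z_1|+\big|\|\mathbf z\|-\sqrt n\big|$ gives uniform integrability. By (A12) and integration by parts in $\xi$,

$$\frac{E[G]}{\sqrt n}\to2E[\xi d_0^2]=2E(\xi-4)_+-2E\left[(4-\xi)\mathbf 1_{0<4-\xi<v}\right].$$

The first term is below $10^{-8}$. The subtracted term exceeds $2\Pr(v>2)\Pr(2<\xi<3)>10^{-5}$, so the limit is negative.
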